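\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Minimax Price of Communication, Corruption and Verification in Cooperative Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents plays a $K$-armed bandit with $d$ objectives for $T$ rounds. An adversary corrupts the feedback, and the team may verify $\nu$ observations. For protocols that are told the corruption level of each arm, Shi (2026) stated a team regret bound of order $\sqrt{KNT\log(dKNT/\delta)}+\Gamma_{\mathrm{eff}}\log(NT)$, where $\Gamma_{\mathrm{eff}}$ ranges from the total corruption $\Gamma$ to $N\Gamma$. With the same knowledge and no verification, we obtain $N+\sqrt{KNT\log(dK/\delta)}+\Gamma$ under both raw-sample and summary sharing; the term $N$ is unavoidable. Our main result determines the minimax regret, up to logarithmic factors, jointly in the corruption levels $\Gamma_1\ge\dots\ge\Gamma_K$, the verification budget, and the number $B$ of bits that each agent may broadcast. It equals
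\[
N+\min_{0\le m\le K}\Big[\sum_{k>m}\Gamma_k+Q_m+\min\big\{N\sqrt T,\;Q_m\sqrt{d/B}\big\}\Big],
\qquad Q_m=\sqrt{KNT}+NT\sqrt{m/\nu},
\]
capped at $NT$. This holds for recommendation-only sharing, where $B\asymp T\log K$, and for every smaller budget down to $1+K/N$ times a polylogarithmic factor. Thus limited communication never multiplies the corruption term. It lowers the value of each sample, verified samples included, and it can make recommendation-only sharing polynomially worse than raw-sample sharing.
\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that face the same stochastic bandit can learn faster by pooling their observations. With scalar rewards, very little communication is needed to match a centralized learner \cite{wang2020,agarwal2022}. Pooling is harder when each reward is a vector and an arm is judged by a nonlinear function of its mean, such as its worst coordinate. An agent with few samples cannot tell which coordinates matter, and it may not have the bandwidth to send them all.

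Corrupted feedback adds a second difficulty. Bandits with a corruption budget were studied in \cite{lykouris2018,gupta2019}, and with several agents in \cite{ghaffari2024}. An adversary that sees the current action is stronger \cite{bogunovic2021}. For one agent with scalar rewards and a known budget $\Gamma$, Wang et al.\ \cite{wang2024} prove the bounds $O(\sqrt{KT\log T}+K\Gamma)$ and $\Omega(\sqrt{KT}+K\Gamma)$ against it. Rangi et al.\ \cite{rangi2021} study a budget of $\nu$ verified rewards and show that an unlimited adversary forces regret $\Omega(T\sqrt{K/\nu})$.

Shi \cite{shi2026} combined cooperation, vector rewards, corruption and verification in one model. The model has three sharing modes: raw samples (S1), summary statistics (S2), and one arm index per round (S3). For an $L$-Lipschitz scalarization, the main theorem \cite[Thm.~1]{shi2026} states the team regret bound
\begin{equation}\label{eq:shi}
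cL\Big(\sqrt{KNT\log(2dKNT/\delta)}+\Gamma_{\mathrm{eff}}\log(1+NT)\Big),
\end{equation}
with $\Gamma_{\mathrm{eff}}=N\Gamma$ for (S1) and $\Gamma_{\mathrm{eff}}=\Gamma$ for (S2) and (S3). The confidence radii behind \eqref{eq:shi} contain the corruption level of each arm. Later work on multi-objective teams \cite{wangxu2026} concerns clean feedback and other regret criteria. Bit constraints have been studied for linear bandits with scalar rewards \cite{salgia2022}. We know of no earlier regret bound that relates the number of objectives to the bandwidth. Three questions remain:
\begin{enumerate}
\item \emph{Corruption:} does any sharing mode have to pay more than $O(\Gamma)$ in \eqref{eq:shi}?
\item \emph{Dimension:} how much is lost when the messages are too short to carry $d$ objectives?
\item \emph{Verification:} what is a verified sample worth if its owner cannot broadcast it in full?
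\end{enumerate}

We answer all three.
\begin{itemize}
\item \textbf{A bound without multiplicity.} Theorem~\ref{thm:full} replaces $\Gamma_{\mathrm{eff}}\log(1+NT)$ by $\Gamma$ and removes $NT$ from the other logarithm. Under (S1), this reduces the corruption term by a factor $N\log(1+NT)$.
\item \textbf{A bound under a bit budget.} Theorem~\ref{thm:budget} keeps a universal constant in front of the corruption term. Up to logarithmic factors, the sampling terms grow by at most $1+\sqrt{d/B}$, and the added regret never exceeds $N\sqrt T$.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} applies to all interactive protocols, all corruption profiles, and all budgets $\nu$ and $B$. It shows in particular that the centralized rate asserted for (S3) in \cite[Cor.~2]{shi2026} is unattainable in high dimension.
\end{itemize}

Several of our tools are known. The protocol uses arm elimination \cite{evendar2006}, shared among agents as in \cite{wang2020} and widened for known corruption as in \cite{lykouris2018,wang2024}. It also uses coordinate blocks (see, e.g., \cite{acharya2022}) and the median of means \cite{lugosi2019}. The hard instance combines the usual bandit construction \cite{auer2002}, an attack that masks the best arm \cite{lykouris2018,shi2026}, and Shamir's hide-and-seek problem \cite{shamir2014}.

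The closest communication lower bounds are those of Braverman et al.\ \cite{braverman2016} and Han et al.\ \cite{han2018}. We take likelihood-ratio truncation from the former, a bound on conditional means from the latter, and the product structure of transcripts from \cite{baryossef2004}. In those works every machine holds a fixed number of samples. Here the agents decide privately and adaptively how often to pull and to verify, and only the team's total is bounded. Lemma~\ref{lem:hide} handles this, and it is what yields the interaction between $\nu$ and $B$.

\section{Problem Formulation}\label{sec:problem}

\emph{Notation:} We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|=\|\cdot\|_\infty$. Logarithms are natural unless a base is shown. The letters $c,c'$ denote positive universal constants, and $\TV$ is total variation distance. We use two facts from \cite{hoeffding1963}. A centered variable $Y$ with values in an interval of length $a$ satisfies $\bE e^{yY}\le e^{y^2a^2/8}$. For $n$ independent such variables, the largest partial sum reaches $x>0$ with probability at most $e^{-2x^2/(na^2)}$.

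\subsection{Agents, Arms and Rewards}

We follow \cite{shi2026}. Each of $K\ge2$ arms has an unknown distribution on $[0,1]^d$ with mean $\mu_k$. In round $t\in[T]$, the $N$ agents simultaneously pull arms $k_{n,t}$, and each pull generates an independent clean reward $R_{n,t}$. An agent's decisions depend on its own past observations, the past messages, and its coins. Our protocols use only private coins. Our lower bounds also allow shared coins.

\subsection{Verification and Corruption Caps}

Before seeing its feedback, an agent may verify its pull, in which case it observes $R_{n,t}$. The team may verify at most $\nu$ pulls. On an unverified pull, the agent observes the coordinate-wise projection of $R_{n,t}+C_{n,t}$ onto $[0,1]^d$. This differs from $R_{n,t}$ by at most $\|C_{n,t}\|$. The adversary chooses $C_{n,t}$ knowing the whole past and the current arms, verification decisions and clean rewards. It cannot foresee later coins or rewards. It obeys the caps
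\begin{equation}\label{eq:caps}
\sum_{n,t}\|C_{n,t}\|\,\mathbf 1\{k_{n,t}=k\}\le\Gamma_k\qquad(k\in[K]),
\end{equation}
which the team knows. We order the arms so that $\Gamma_1\ge\dots\ge\Gamma_K$, and write $\Gamma_{>m}=\sum_{k>m}\Gamma_k$.

The setting of \eqref{eq:shi}, where the arm-wise levels are given to the protocol, is the case $\Gamma_{>0}\le\Gamma$. A team that knows only the global budget $\Gamma$ takes $\Gamma_k=\Gamma$ for all $k$; see Corollary~\ref{cor:global}. Without verification, some such knowledge is necessary for a $\sqrt T$ rate with a linear corruption penalty \cite{wang2024}.

\subsection{Scalarization and Team Regret}

The known scalarization $\phi:[0,1]^d\to\bR$ is nondecreasing in each coordinate and $L$-Lipschitz for $\|\cdot\|$. Put $\theta_k=\phi(\mu_k)$, let $k^*$ maximize $\theta_k$, and let $\Delta_k=\theta_{k^*}-\theta_k$. If the team pulls arm $k$ a total of $N_k$ times, its regret is
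\[
\Reg=\sum_{k}\Delta_kN_k .
\]
In the protocol and the proofs we replace $\phi$ by $(\phi-\min\phi)/L$. Then $L=1$, $\phi$ takes values in $[0,1]$, and $\Reg\le NT$.

\subsection{Communication and Sharing Models}

Messages are broadcast reliably after each round.
\begin{itemize}
\item \emph{(S1) Raw samples.} Each agent sends its arm, its observation and its verification decision.
\item \emph{(S2) Summary statistics.} Each agent sends its cumulative per-arm counts and sums, with verified pulls recorded separately. Successive differences recover the (S1) messages, so the two modes carry the same information.
\item \emph{(S3) Recommendations.} Each agent sends one element of $[K]$, chosen by any rule.
\item \emph{The $(b,B)$-channel.} Each agent sends at most $b$ bits per round, possibly none, and at most $B$ bits in total. Here $b,B$ are positive integers with $B\le bT$.
\end{itemize}
Our protocols send words of publicly known length at publicly known times. Using arm indices as code symbols, they run under (S3) with $b=\lfloor\log_2K\rfloor$ and $B=bT$. Conversely, every (S3) protocol runs on the channel with $b=\lceil\log_2K\rceil$ and $B=bT$. The optional scalar certificates of \cite{shi2026}, written with logarithmically many bits, would change $B$ only by a logarithmic factor.

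\section{Main Results}\label{sec:main}

We first define the rate and describe the protocol. The upper and lower bounds follow, and the appendices contain all proofs.

\subsection{The Rate}

\begin{definition}[Sampling cost and rate]\label{def:rate}
For $m\in\{0,\dots,K\}$ and $x\ge0$, let
\[
Q_m=\sqrt{KNT}+NT\sqrt{m/\nu},\qquad
F_B(x)=x+\min\big\{N\sqrt T,\;x\sqrt{d/B}\big\},
\]
where $0/0=0$ and $m/0=\infty$ for $m>0$. For (S1) and (S2), set $B=\infty$ and $F_\infty(x)=x$. Define
\[
\Psi_B=\min\Big\{NT,\;N+\min_{0\le m\le K}\big[\Gamma_{>m}+F_B(Q_m)\big]\Big\}.
\]
\end{definition}

The integer $m$ is the number of arms that the team protects by verification. Given $\delta\in(0,1)$, we use three logarithms:
\[
\Lambda=\log(2dK/\delta),\qquad \lambda=\lceil\log_2(4dKNT/\delta)\rceil,\qquad \lambda_0=\log(8NT).
\]

\subsection{An Elimination Protocol with Three Report Formats}\label{subsec:protocol}

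Fix $m$ and put $G_k=\Gamma_k\mathbf 1\{k>m\}$. The protocol runs phases $j=1,\dots,J$ with accuracies $\eps_j=2^{-j}$ and common active sets $\cA_j$, starting from $\cA_1=[K]$. A phase uses three positive integers: a base size $s_j$, a length limit $\tau$, and a number of groups $h$. They are computed from public information, as specified in Appendices~\ref{app:full} and~\ref{app:budget}.

\begin{enumerate}
\item \emph{Jobs.} Each $k\in\cA_j$ receives $q_k$ jobs, each consisting of $\ell_k$ pulls of $k$ by one agent, where
\begin{equation}\label{eq:jobs}
w_k=s_j+\lceil32\cdot2^jG_k\rceil,\qquad \ell_k=\min\{w_k,\tau\},\qquad q_k=h\Big\lceil\frac{w_k}{h\ell_k}\Big\rceil .
\end{equation}
The parameters will satisfy $h\ell_k\le w_k$, so that $w_k\le q_k\ell_k\le2w_k$.

\item \emph{Sampling.} The jobs are sorted by decreasing length and dealt cyclically to the agents, who execute them. Pulls within a job are verified exactly when $k\le m$. Let $y_a$ be the mean observation of job $a$.

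\item \emph{Reporting.} After all jobs have ended, one report is sent for each job. Every reported number is rounded down to a multiple of $\eps_j/4$ and takes $j+3$ bits. The phase uses one of three formats.
\begin{itemize}
\item \emph{Vector} ($h=1$). The report is $y_a$. The estimate $\widehat\theta_k$ is $\phi$ of the average report for arm $k$.
\item \emph{Scalar} ($h=1$). The report is $\phi(y_a)$. The estimate $\widehat\theta_k$ is the average report for arm $k$.
\item \emph{Block.} The coordinates are split into $g$ blocks, and the jobs of arm $k$ into $h$ equal groups. Both splits are fixed before sampling. Each job now draws an independent uniform block, and reports its index and the corresponding coordinates of $y_a$, padded to a fixed length. For each coordinate, each group averages the values reported for it, using $0$ if there are none. The estimate $\widehat\theta_k$ is $\phi$ of the coordinate-wise median over the groups.
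\end{itemize}

\item \emph{Padding.} Call an agent-round of the phase a slot. Slots outside the jobs are filled with unverified pulls whose feedback is discarded. They are assigned in advance, one at a time, to the first active arm $k$ that has fewer than $16w_k$ slots, jobs included. If there is no such arm, the first active arm is used.

\item \emph{Elimination.} Set $\cA_{j+1}=\{k\in\cA_j:\widehat\theta_k\ge\max_{k'\in\cA_j}\widehat\theta_{k'}-2\eps_j\}$.
\end{enumerate}
After phase $J$, all agents play the first arm of $\cA_{J+1}$. The protocol stops at round $T$, even in the middle of a phase. Under (S1) or (S2), everyone already knows each $y_a$, so reporting takes no rounds.

The blocks are drawn only after the corruption is fixed. The adversary therefore cannot aim its budget at the few agents who will report a given coordinate.

\begin{lemma}[Accuracy of the reports]\label{lem:acc}
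Condition on the history before phase $j$, suppose the phase ends by round $T$, and fix $k\in\cA_j$. The probability that $|\widehat\theta_k-\theta_k|>\eps_j$ is at most
\begin{enumerate}
\item $2d\exp(-s_j\eps_j^2/2)$ in the vector format;
\item $2dq_k\exp(-\ell_k\eps_j^2/2)$ in the scalar format;
\item $2d\exp(-h/32)$ in the block format, provided that $q_k\ge64hg$ and $q_k\ell_k\ge64hg4^j$.
\end{enumerate}
\end{lemma}

The padding rule charges idle time to the arms in proportion to their loads $w_k$. As a result, each cap is paid once, rather than once per phase.

\begin{lemma}[Regret accounting]\label{lem:account}
The protocol verifies at most $2m\sum_js_j$ pulls. Suppose that each phase $j$ has at most $16\sum_{k\in\cA_j}w_k+Nr_j$ slots, and that every estimate of every completed phase $j$ has error at most $\eps_j$. Then
\[
\Reg\le cL\Big(\Gamma_{>m}+NT2^{-J}+\sum_{j}2^{-j}(Ks_j+Nr_j)\Big).
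\]
\end{lemma}

Lemmas~\ref{lem:acc} and~\ref{lem:account} are proved in Appendices~\ref{app:acc} and~\ref{app:account}.

\subsection{A Regret Theorem Without Multiplicity}

\begin{theorem}[Vector reports]\label{thm:full}
Fix $\delta\in(0,1)$ and $m\in\{0,\dots,K\}$. Under (S1) or (S2), there is a protocol that, for every instance and every adversary satisfying \eqref{eq:caps}, has
\begin{equation}\label{eq:full}
\Reg\le cL\big(N+\sqrt\Lambda\,Q_m+\Gamma_{>m}\big)
\end{equation}
with probability at least $1-\delta$. On the $(b,bT)$-channel, and hence under (S3), the same bound holds with the additional term $cL(N+K)d/b$.
\end{theorem}

The proof is in Appendix~\ref{app:full}. In the setting of \eqref{eq:shi}, the choice $m=0$ uses no verification and gives
\[
\Reg\le cL\big(N+\sqrt{KNT\log(2dK/\delta)}+\Gamma\big).
\]
The term $N$ is absorbed when $N\le KT$. It cannot be dropped in general, and it must be added to \eqref{eq:shi} as well, because the first $N$ pulls precede all feedback. Taking $K=2$ and $\Gamma_1=\Gamma_2=\Gamma$ also shows that the $\Omega(N\Gamma)$ bound stated in \cite[Thm.~2]{shi2026} cannot hold for general protocols that use (S1) messages.

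\subsection{A Regret Theorem Under a Bit Budget}

Vector reports are too slow when $d$ is large and unaffordable when $B<d$. The other two formats cover these cases.

\begin{theorem}[Scalar and block reports]\label{thm:budget}
Fix $\delta\in(0,1)$ and $m\in\{0,\dots,K\}$. Suppose that
\begin{equation}\label{eq:Bcond}
B=bT\qquad\text{or}\qquad B\ge2(2+K/N)\lambda^2 .
\end{equation}
On the $(b,B)$-channel, there is a protocol that, for every instance and every adversary satisfying \eqref{eq:caps}, has
\[
\Reg\le cL\Big(\Gamma_{>m}+\lambda^{5/2}\big(N+F_B(Q_m)\big)\Big)
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof sketch]
We let phase $j$ last about $T2^{j-J}$ rounds, or longer if the caps require it. If one agent can reach accuracy $\eps_j$ alone in that time, scalar reports suffice. Otherwise each agent spends about $B2^{j-J}$ bits on a random block, and the sample size grows by the number of blocks. Appendix~\ref{app:budget} gives the full argument.
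\end{proof}

\subsection{Lower Bound for All Protocols}

Fix a protocol, an arm $k$, and arbitrary uncorrupted distributions for the other arms. Call either all pulls of $k$, or only its verified pulls, \emph{informative}. Let $I$ be the number of informative pulls. Under $P_0$, every pull of $k$ returns $d$ independent fair bits. Under $P_i$, for $i\in[d]$, bit $i$ of each informative pull has mean $\frac12+\eps$ instead. Let $\bar P=\frac1d\sum_{i=1}^dP_i$.

\begin{lemma}[Hiding a coordinate from adaptive samplers]\label{lem:hide}
Consider either of the following cases:
\begin{enumerate}
\item[(a)] communication is unrestricted, $\kappa=\log(2d)/16$, and $\bar\eps=1/4$;
\item[(b)] the protocol uses a $(b,B)$-channel, $\kappa=d/(2^{17}B\lambda_0^2)$, and $\bar\eps=(128T\lambda_0)^{-1/2}$.
\end{enumerate}
Let $0<\eps\le\bar\eps$ and $s=\kappa/\eps^2$. Then, for every $x$,
\[
\bar P(N_k\le x)\ge P_0(N_k\le x,\ I\le s)-\tfrac14 .
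\]
The same inequality holds with $P_0$ and $\bar P$ exchanged.
\end{lemma}

\begin{proof}[Proof sketch]
For (b), we make each agent announce whenever its private sample count doubles. This costs few bits, and it lets the transcript bound every count. An agent with $t$ samples then reveals about $\eps^2tB/d$ units of information on a typical coordinate. This is linear in $t$, so no division of the samples among the agents helps. Appendix~\ref{app:hide} gives the full argument.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\phi(x)=L\max_ix_i$, and let all other parameters be arbitrary. In each case below, for every protocol, there are an instance and an adversary satisfying \eqref{eq:caps} for which the stated bound holds with probability at least $1/8$.
\begin{enumerate}
\item[(a)] With unrestricted communication,
\[
\Reg\ge cL\min\Big\{NT,\;N+\min_m\big[\Gamma_{>m}+\sqrt{\log(2d)}\,Q_m\big]\Big\}.
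\]
\item[(b)] On a $(b,B)$-channel, $\Reg\ge cL\Psi_B/\lambda_0$.
\end{enumerate}
The adversary corrupts at most one arm and does not look at the rewards. If $\nu=0$, part (b) also holds for the Chebyshev scalarization $\phi(x)=L\min_ix_i$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $\delta<1/8$, part (a) matches \eqref{eq:full} within a factor $O(\sqrt{\log(2dK)/\log(2d)})$. This factor is constant when $d\ge K$.

\subsection{The Minimax Regret}

Let $\Reg^*$ be the minimax expected regret for the worst admissible $\phi$.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $\delta=1/(2NT)$. Under (S1), (S2), (S3) with $B=T\lfloor\log_2K\rfloor$, or any channel satisfying \eqref{eq:Bcond},
\[
c\,L\Psi_B/\lambda_0\le\Reg^*\le c'\lambda^{5/2}L\Psi_B .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:full} or~\ref{thm:budget} with the best $m$, and use $\Reg\le LNT$. The failure event contributes at most $L\le L\Psi_B$. The lower bound is Theorem~\ref{thm:lower}. For (S3), rounding $\log_2K$ up changes $\Psi_B$ by a factor of at most $\sqrt2$.
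\end{proof}

\begin{corollary}[Only the global budget is known]\label{cor:global}
Replace \eqref{eq:caps} by $\sum_{n,t}\|C_{n,t}\|\le\Gamma$. Then Corollary~\ref{cor:minimax} holds with $\Psi_B$ replaced by
\[
\min\Big\{NT,\;N+F_B\big(\sqrt{KNT}\big)+\min\big\{K\Gamma,\;F_B\big(NT\sqrt{K/\nu}\big)\big\}\Big\}.
\]
\end{corollary}

\begin{proof}
Take $\Gamma_k=\Gamma$ for all $k$. The upper bounds apply directly. The lower bound applies because its adversary corrupts only one arm. For $\nu>0$, the function $m\mapsto(K-m)\Gamma+F_B(Q_m)$ is concave, so its minimum is at $m=0$ or $m=K$. For $\nu=0$ the minimum is at $m=0$. Finally, $\max\{F_B(x),F_B(y)\}\le F_B(x+y)\le F_B(x)+F_B(y)$.
\end{proof}

The dependence on $d$ comes from nonlinearity. If $\phi$ is a weighted average of the coordinates, each agent can apply $\phi$ to each observation, and the upper bounds hold with $d=1$.

\section{Numerical Examples}\label{sec:examples}

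Table~\ref{tab} evaluates Corollary~\ref{cor:global} for $K=2$. Its entries are computed from the formula; no simulations were run.

\begin{table}[h]
\centering
\caption{Minimax regret for $K=2$ and $L=1$, up to logarithmic factors}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc|cc}
$N$ & $d$ & $\Gamma$ & $\nu$ & (S1), (S2) & (S3)\\\hline
$T$ & $1$ & $T$ & $0$ & $T$ & $T$\\
$T$ & $T^2$ & $0$ & $0$ & $T$ & $T^{3/2}$\\
$T^2$ & $T^2$ & $0$ & $T^2$ & $T^2$ & $T^2$\\
$T^2$ & $T^2$ & $T^3$ & $T^2$ & $T^2$ & $T^{5/2}$
\end{tabular}
\end{table}

In the first row, \eqref{eq:shi} gives only the trivial bound $T^2$ for (S1). In the second, \cite[Cor.~2]{shi2026} asserts $\widetilde O(T)$ for (S3), which no protocol attains. The last two rows show how communication and corruption interact. Without an adversary, the three modes are equally good. With one, verification preserves the clean rate under (S1) and (S2), while (S3) loses a factor $\sqrt T$.

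The loss also appears at long horizons when the total budget is small. For $\Gamma=0$ and $K\le N\le KT$, the rate is $\sqrt{KNT}\,(1+\min\{\sqrt{N/K},\sqrt{d/B}\})$.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax team regret of cooperative multi-objective bandits with corruption and verification, up to logarithmic factors, for all three sharing modes of \cite{shi2026}. The caps of the unprotected arms enter the regret additively, with a constant coefficient. Communication enters through $d/B$, and it affects verified and ordinary samples alike.

Our results are worst-case over the scalarization, and they assume known caps or a known global budget. They leave open the exact logarithmic factors and the upper bound for budgets that violate \eqref{eq:Bcond}.

\appendices

\section{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

Write $\eps=\eps_j$. For a job $a$ of arm $k$, let $x_a$ be the mean of its clean rewards, and let $\gamma_a=\|y_a-x_a\|$. The schedule is fixed when the phase begins, so these clean rewards are independent with mean $\mu_k$. If $k\le m$, every $\gamma_a$ is zero. Otherwise \eqref{eq:caps} applies. In both cases, since $q_k\ell_k\ge w_k$,
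\begin{equation}\label{eq:bias}
\frac1{q_k}\sum_a\gamma_a\le\frac{G_k}{q_k\ell_k}\le\frac{\eps}{32}.
\end{equation}

\subsection{Step 1: Vector and Scalar Reports}

The average of the $x_a$ is a mean of at least $s_j$ clean rewards. By Hoeffding's inequality and a union bound over coordinates, it is within $\eps/2$ of $\mu_k$, except with probability $2de^{-s_j\eps^2/2}$. Corruption adds at most $\eps/32$ by \eqref{eq:bias}, and rounding adds at most $\eps/4$. Since $\phi$ is $1$-Lipschitz, the first claim follows.

Similarly, $\|x_a-\mu_k\|\le\eps/2$ for all jobs $a$, except with probability $2dq_ke^{-\ell_k\eps^2/2}$. Then $|\phi(y_a)-\theta_k|\le\eps/2+\gamma_a$ for every $a$. Averaging and adding the rounding error proves the second claim.

\subsection{Step 2: Noise in Block Reports}

Fix a coordinate $i$. Each group has $u=q_k/h$ jobs, with $u\ge64g$ and $u\ell_k\ge64g/\eps^2$. For a given group, let $Z$ be the set of its jobs that draw the block containing $i$. Call the group \emph{noisy} if $|Z|<u/(2g)$, or if the average of $x_{a,i}$ over $a\in Z$ differs from $\mu_{k,i}$ by more than $\eps/2$.

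The size $|Z|$ is binomial with mean $u/g$. By Chebyshev's inequality, $|Z|<u/(2g)$ has probability at most $4g/u\le1/16$. The block draws are independent of the clean rewards. Given $Z$ with $|Z|\ge u/(2g)$, the average has variance at most $g/(2u\ell_k)\le\eps^2/128$. It therefore deviates by more than $\eps/2$ with probability at most $1/32$. So a group is noisy with probability at most $1/8$.

These events depend only on clean rewards and block draws, so they are independent across groups. By Hoeffding's inequality, fewer than $h/4$ groups are noisy, except with probability $e^{-h/32}$.

\subsection{Step 3: Corruption in Block Reports}

Call a group \emph{biased} if $Z\ne\emptyset$ and the average of $\gamma_a$ over $Z$ exceeds $\eps/4$. Condition on everything up to the end of sampling. The $\gamma_a$ are now fixed, while the block draws remain independent and uniform.

Given its size, $Z$ is a uniform subset of the group. By Markov's inequality, a group whose $\gamma_a$ have mean $\bar\gamma$ is biased with probability at most $4\bar\gamma/\eps$. By \eqref{eq:bias}, these probabilities average to at most $1/8$ over the groups. The events are conditionally independent. Hence fewer than $h/4$ groups are biased, except with probability $e^{-h/32}$.

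\subsection{Step 4: Combine}

Outside the two exceptional events, more than half of the groups are neither noisy nor biased. Each of them estimates $\mu_{k,i}$ within $\eps/2+\eps/4+\eps/4=\eps$, so the median does too. A union bound over $i$ and the Lipschitz property finish the proof.\qed

\section{Proof of Lemma~\ref{lem:account}}\label{app:account}

A protected arm has $w_k=s_j$, so its jobs contain at most $2s_j$ pulls in phase $j$. This gives the verification count.

\subsection{Step 1: Gaps of Active Arms}

If $k^*\in\cA_j$, then $\widehat\theta_{k^*}\ge\theta_{k^*}-\eps_j\ge\widehat\theta_k-2\eps_j$ for all $k\in\cA_j$. So $k^*$ is never eliminated. Any $k\in\cA_{j+1}$ satisfies $\theta_k\ge\widehat\theta_{k^*}-3\eps_j\ge\theta_{k^*}-4\eps_j$. Together with $\Delta_k\le1$, this gives
\begin{equation}\label{eq:gap}
\Delta_k\le8\cdot2^{-j}\qquad\text{for all }k\in\cA_j .
\end{equation}
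In particular, the rounds after phase $J$ cost at most $4NT2^{-J}$.

\subsection{Step 2: Summing Over Phases}

An arm receives more than $16w_k$ slots only after every active arm has reached its quota. There are therefore at most $Nr_j$ slots beyond the quotas. Using \eqref{eq:gap} and $w_k\le2s_j+32\cdot2^jG_k$, phase $j$ costs at most
\[
16\sum_{k\in\cA_j}w_k\Delta_k+8\cdot2^{-j}Nr_j
\le 2^{-j}(256Ks_j+8Nr_j)+512\sum_{k\in\cA_j}2^jG_k\Delta_k .
\]
This remains true if the horizon interrupts the phase. By \eqref{eq:gap} and a geometric sum, $\sum_{j:\,k\in\cA_j}2^j\Delta_k\le16$ for each arm $k$. The last terms thus add up to at most $2^{13}\sum_kG_k=2^{13}\Gamma_{>m}$.\qed

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

\subsection{Step 0: Facts Used in Both Upper Bounds}

In a given phase, let $w=\sum_{k\in\cA_j}w_k$. In the cyclic deal, a job is no longer than the average job of the preceding pass. Jobs of the first pass have length at most $\tau$. The total length is at most $2w$, so
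\begin{equation}\label{eq:makespan}
\text{sampling takes at most }\tau+2w/N\text{ rounds.}
\end{equation}
If $h=1$ and $w\le N\tau$, then $q_k\le1+w_k/\tau$ gives
\begin{equation}\label{eq:count}
\text{at most }K+N\text{ jobs in total, and at most }2+K/N\text{ per agent.}
\end{equation}
Finally, Definition~\ref{def:rate} gives
\begin{equation}\label{eq:Q}
K(NT/Q_m)^2\le NT,\qquad m(NT/Q_m)^2\le\nu .
\end{equation}

\subsection{Step 1: Parameters}

If $NT<10\sqrt\Lambda\,Q_m$, any protocol satisfies the bound. Otherwise define $J\ge1$ by
\[
2^J\le\frac{NT}{5\sqrt\Lambda\,Q_m}<2^{J+1}.
\]
Use vector reports with $s_j=\lceil2\cdot4^j(\Lambda+J-j+1)\rceil$ and $\tau=\lceil w/N\rceil$. Since $\Lambda\ge1$, we have $s_j\le3\Lambda4^j(J-j+2)$. Therefore
\[
\sum_js_j\le10\Lambda4^J,\qquad \sum_j2^{-j}s_j\le18\Lambda2^J .
\]
By \eqref{eq:Q}, the number of verified pulls is at most $20m\Lambda4^J\le\nu$.

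\subsection{Step 2: Accuracy and Duration}

By Lemma~\ref{lem:acc}, some estimate of phase $j$ fails with probability at most $2dKe^{-\Lambda-(J-j+1)}=\delta e^{-(J-j+1)}$. These probabilities sum to less than $\delta$.

By \eqref{eq:makespan}, sampling uses at most $N+3w$ slots. So $r_j=1$ is valid under (S1) and (S2). On the $(b,bT)$-channel, \eqref{eq:count} shows that $r_j=2+(2+K/N)d(j+3)/b$ is valid.

\subsection{Step 3: Combine}

We have $NT2^{-J}\le10\sqrt\Lambda\,Q_m$ and $K\sum_j2^{-j}s_j\le4\sqrt{\Lambda KNT}$. The sum $\sum_j2^{-j}Nr_j$ is at most $N$ under (S1) and (S2), and at most $2N+5(2N+K)d/b$ on the channel. Lemma~\ref{lem:account} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

\subsection{Step 1: Parameters}

Let $W=N+F_B(Q_m)$. If $NT<2^{10}\lambda^{3/2}W$, the bound is trivial. Otherwise define $J\ge1$ by
\begin{equation}\label{eq:J}
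2^J\le\frac{NT}{2^9\lambda^{3/2}W}<2^{J+1}.
\end{equation}
Since $W\ge N$, we have $T2^{-J}\ge2^9\lambda$. In particular $J\le T$ and $J+3\le\lambda$. In phase $j$, set
\[
\tau_j=\lceil T2^{j-J}\rceil,\qquad
\tau=\max\Big\{\tau_j,\ \Big\lceil\frac{128\cdot2^j}{N}\sum_{k\in\cA_j}G_k\Big\rceil\Big\},\qquad
\sigma_j=2\lambda4^j .
\]
If $\tau\ge\sigma_j$, use scalar reports with $s_j=\sigma_j$. Then $\ell_k\ge\sigma_j$.

If $\tau<\sigma_j$, use block reports with blocks of at most $p$ coordinates, where
\[
p=\Big\lceil\frac{B2^{j-J}}{4\lambda}\Big\rceil,\qquad g=\lceil d/p\rceil,\qquad h=32\lambda,\qquad s_j=64hg\sigma_j .
\]
Then $\ell_k=\tau$ and $h\ell_k\le w_k$. Also $q_k\tau\ge s_j$, which implies both conditions in the third part of Lemma~\ref{lem:acc}.

\subsection{Step 2: Sample Sizes and Verification}

We claim that in every phase
\begin{equation}\label{eq:sj}
s_j\le2^{14}\lambda^3(W/Q_m)^22^{J+j}\le\tfrac1{16}(NT/Q_m)^22^{j-J}.
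\end{equation}
The second inequality follows from \eqref{eq:J}. The first is clear in a scalar phase, because $W\ge Q_m$.

In a block phase, $T2^{j-J}<2\lambda4^j$. Hence $T<2\lambda4^J\le(NT/W)^2$, that is, $W<N\sqrt T$. The minimum in $F_B(Q_m)$ is then attained by its second argument, so $(W/Q_m)^2\ge1+d/B$. Moreover,
\[
g\le1+4\lambda(d/B)2^{J-j}\le4\lambda(1+d/B)2^{J-j}.
\]
Substituting this into $s_j=64hg\sigma_j$ proves \eqref{eq:sj}.

By \eqref{eq:Q} and \eqref{eq:sj}, $2m\sum_js_j\le\nu/4$, so the verification budget is respected. Likewise $Ks_j\le N\tau_j/16$. Consequently
\begin{equation}\label{eq:w}
w\le2Ks_j+32\cdot2^j\sum_{k\in\cA_j}G_k\le\frac{N\tau}8+\frac{N\tau}4\le\frac{N\tau}2 .
\end{equation}

\subsection{Step 3: Duration and Bits}

By \eqref{eq:makespan} and \eqref{eq:w}, sampling takes at most $2\tau$ rounds.

In a scalar phase, a report has at most $\lambda\le\ell_k$ bits. Reporting is therefore no longer than sampling. By \eqref{eq:count}, each agent sends at most $(2+K/N)\lambda$ bits.

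In a block phase, there are at most $2w/\tau\le N$ jobs, so each agent has at most one. Its report has at most $\lambda(p+1)\le B2^{j-J}/4+2\lambda$ bits. Since $B\le bT$, sending it takes at most $\tau_j/4+2\lambda+1\le\tau$ rounds.

In both cases the number of slots is at most
\[
4N\tau\le4N\tau_j+4N+512\cdot2^j\sum_{k\in\cA_j}G_k\le8N\tau_j+16w .
\]
So $r_j=8\tau_j$ is valid. Over all phases, an agent sends at most $B/2+(2+K/N)\lambda^2$ bits. This is at most $B$ under the second condition in \eqref{eq:Bcond}. Under the first condition, the per-round limit already enforces the total budget.

\subsection{Step 4: Combine}

By Lemma~\ref{lem:acc} and \eqref{eq:count}, a phase of either kind fails with probability at most $2d(K+N)e^{-\lambda}\le\delta/T$. Hence all estimates are accurate with probability at least $1-\delta$.

Since $\tau_j\le2T2^{j-J}$, we have $2^{-j}(Ks_j+Nr_j)\le18NT2^{-J}$. Lemma~\ref{lem:account} and \eqref{eq:J} give
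\[
\Reg\le c\big(\Gamma_{>m}+(18J+1)NT2^{-J}\big)\le c'\big(\Gamma_{>m}+\lambda^{5/2}W\big),
\]
as claimed.\qed

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\subsection{Step 1: Unrestricted Communication}

Order the informative pulls by round and then by agent, and draw their outcomes from one i.i.d.\ sequence. The event $\{N_k\le x,\ I\le s\}$ is determined by the first $\lfloor s\rfloor$ outcomes, together with independent randomness whose law is the same under all $P_i$.

Let $U_i$ be the likelihood ratio of these outcomes under $P_i$ and $P_0$. Then $\bE_0U_iU_{i'}=1$ for $i\ne i'$, and $\bE_0U_i^2=(1+4\eps^2)^{\lfloor s\rfloor}\le(2d)^{1/4}$. Also $(1+d/4)^4\ge1+d+3d^2/8\ge2d$. Hence
\[
\bE_0\Big(\frac1d\sum_iU_i-1\Big)^2\le\frac{(2d)^{1/4}-1}{d}\le\frac14 .
\]
By Cauchy--Schwarz, the probabilities of the event under $P_0$ and $\bar P$ differ by at most $1/4$. This proves (a). The remaining steps prove (b).

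\subsection{Step 2: Making the Sample Counts Public}

Fix any shared coins. All bounds below are uniform in them and can be averaged. The private input of agent $n$ is a pair $(Z_n,\omega_n)$. Row $r$ of $Z_n\in\{0,1\}^{T\times d}$ is the outcome of its $r$th informative pull. The variable $\omega_n$ holds its coins and a table of outcomes for all its other pulls. All these variables are independent, and only the law of the $Z_n$ depends on $i$.

We add announcements, which the agents ignore when they act. At the start of a round, an agent raises a flag if it is about to make its $r$th informative pull and $r\in\{1,2,4,\dots\}$. After agent $n$ has raised $f$ flags, put $t_n=\min\{2^f-1,T\}$. Its count $r$, including the pending pull, then satisfies $r\le t_n\le2r$. If the new flags make $\sum_nt_n>2s$, the run halts before the pulls of that round. If the run never halts, each agent finally announces how often it pulled arm $k$.

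Let $\Pi$ be the transcript of all messages and announcements. For a transcript $\pi$, let $t_n(\pi)$ be the value of $t_n$ in the last executed round, or $0$ if there is none. Then
\begin{equation}\label{eq:tn}
\sum_nt_n(\pi)\le2s .
\end{equation}
The event ``no halt and $N_k\le x$'' is determined by $\Pi$. In terms of the original run, it contains $\{N_k\le x,\ I\le s\}$ and is contained in $\{N_k\le x\}$. Writing $P^\Pi$ for the law of $\Pi$ under $P$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\frac1d\sum_i\TV(P_0^\Pi,P_i^\Pi)\le\frac14 .
\end{equation}

\subsection{Step 3: Product Structure}

Let $\cR_n(\pi)$ be the set of inputs on which agent $n$ writes its own part of $\pi$ when it is shown the other agents' parts. Then $\{\Pi=\pi\}$ is the product set $\prod_n\cR_n(\pi)$. With $p_n(\pi)=P_0(\cR_n(\pi))$, we get $P_0(\Pi=\pi)=\prod_np_n(\pi)$.

To test membership in $\cR_n(\pi)$, simulate agent $n$ and stop at its first disagreement with $\pi$. While its flags agree with $\pi$, it reads at most $t_n(\pi)$ rows. So \emph{$\cR_n(\pi)$ depends only on $\omega_n$ and the first $t_n(\pi)$ rows of $Z_n$.}

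Next we count the possible parts written by agent $n$. In a halted transcript, we complete this part with silence, no further flags, and a final count of $0$. The messages are determined by at most $B$ bits, each tagged with its round. There are at most $1+\log_2T$ flags and one count. So the number of parts is at most
\[
D=(2T+1)^B(T+1)^{2+\log_2T}.
\]
Halting is determined by the flags, so no transcript is a proper prefix of another. Two distinct transcripts with the same part for agent $n$ thus first differ at a symbol of another agent. Their sets $\prod_{n'\ne n}\cR_{n'}(\pi)$ are then disjoint. It follows that
\[
\bE_0\frac1{p_n(\Pi)}\le\sum_\pi\prod_{n'\ne n}p_{n'}(\pi)\le D .
\]
Let $H=\log(512ND)$. Since $\lambda_0\ge2$, we have $H\le3\lambda_0+B\lambda_0+\frac32\lambda_0^2\le4B\lambda_0^2$. Markov's inequality and a union bound give
\begin{equation}\label{eq:H}
P_0\big(\log(1/p_n(\Pi))>H\text{ for some }n\big)\le\frac1{512}.
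\end{equation}

\subsection{Step 4: Bounded Likelihood Ratios}

Fix $n$ and $i$, and let $\xi_r=2Z_n(r,i)-1$. Let $M_{n,i}(t)$ be the process $\prod_{r\le t}(1+2\eps\xi_r)$, stopped when it first exceeds $4/3$. Under $P_0$ it is a martingale with mean $1$. Its increments are at most $3\eps$ in absolute value. Since $\eps\le1/4$, it takes values in $[0,2]$.

Define two laws on the inputs, both independent across agents, by their densities with respect to $P_0$:
\[
\frac{dP_i^+}{dP_0}=\prod_nM_{n,i}(T),\qquad \frac{dP_i^-}{dP_0}=\prod_n\big(2-M_{n,i}(T)\big).
\]
Under $P_i^+$, column $i$ of $Z_n$ is biased until the process stops, and fair afterwards. So $P_i^+$ and $P_i$ can be coupled to agree unless one of the $N$ processes stops.

Stopping at time $t$ requires $2\eps\sum_{r\le t}\xi_r>\log(4/3)$. Since $\eps^2T\le1/256$, this implies $\sum_{r\le t}(\xi_r-2\eps)>1/(8\eps)$. Under $P_i$ the summands are centered. By Hoeffding's maximal inequality, a given process stops with probability at most $\exp(-1/(128\eps^2T))\le e^{-\lambda_0}\le1/(8N)$. Hence
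\begin{equation}\label{eq:trunc}
\TV(P_i,P_i^+)\le\tfrac18 .
\end{equation}

\subsection{Step 5: What One Agent Reveals}

Fix $\pi$ with $P_0(\Pi=\pi)>0$, and write $t=t_n(\pi)$. Define
\[
v_{n,i}(\pi)=\bE_0\big[M_{n,i}(T)-1\mid\cR_n(\pi)\big]=\bE_0\big[M_{n,i}(t)-1\mid\cR_n(\pi)\big]\in[-1,1].
\]
The second equality uses the martingale property and the measurability statement in Step~3.

Under $P_0$, the variables $M_{n,i}(t)$ are independent over $i$. Let $v=(v_{n,i}(\pi))_{i\in[d]}$ and $y\in\bR^d$. Jensen's inequality, followed by Hoeffding's moment bound for each martingale increment, gives
\[
e^{\langle y,v\rangle}\le\frac1{p_n(\pi)}\,\bE_0\exp\Big(\sum_iy_i\big(M_{n,i}(t)-1\big)\Big)\le\frac{\exp(9\eps^2t\|y\|_2^2/2)}{p_n(\pi)} .
\]
If $t=0$, then $v=0$. Otherwise take $y=v/(9\eps^2t)$. In both cases,
\begin{equation}\label{eq:level}
\sum_iv_{n,i}(\pi)^2\le18\eps^2t_n(\pi)\log\frac1{p_n(\pi)} .
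\end{equation}
Let $\eta_i=\bE_0\min\{1,\sum_nv_{n,i}(\Pi)^2\}$. Combining \eqref{eq:tn}, \eqref{eq:H} and \eqref{eq:level},
\begin{equation}\label{eq:eta}
\frac1d\sum_i\eta_i\le\frac1{512}+\frac{36\eps^2sH}{d}\le\frac1{512}+\frac{144}{2^{17}}\le\frac1{256}.
\end{equation}

\subsection{Step 6: From Single Agents to the Transcript}

Fix $i$. By the product structure, the laws of $\Pi$ under $P_i^+$ and $P_i^-$ have densities $U^\pm=\prod_n(1\pm v_{n,i}(\Pi))$ with respect to $P_0^\Pi$. In particular $\bE_0U^\pm=1$. Let $A=\sqrt{U^+U^-}$. Then
\[
1\ge A\ge\prod_n(1-v_{n,i}^2)\ge1-\min\Big\{1,\sum_nv_{n,i}^2\Big\}.
\]
Hence $\bE_0(1-A)\le\eta_i$ and $\bE_0(\sqrt{U^+}-\sqrt{U^-})^2=2\bE_0(1-A)\le2\eta_i$. Moreover,
\[
(1-U^+)_+\le(1-A)+\sqrt{U^+}\,\big|\sqrt{U^-}-\sqrt{U^+}\big| .
\]
Taking expectations and using Cauchy--Schwarz, we obtain
\[
\TV\big(P_0^\Pi,(P_i^+)^\Pi\big)=\bE_0(1-U^+)_+\le\eta_i+\sqrt{2\eta_i}.
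\]
By \eqref{eq:eta} and concavity, the average over $i$ is at most $1/256+\sqrt2/16<1/8$. Adding \eqref{eq:trunc} proves \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a protocol. Say that $\rho$ is \emph{forced} if some instance and some adversary of the stated kind give $\Reg\ge\rho$ with probability at least $1/8$. If two values are forced, so is their maximum, and hence their average. Let $(\kappa,\bar\eps)$ be a pair from Lemma~\ref{lem:hide} that applies to the protocol.

\subsection{Step 1: The First Round}

The first $N$ pulls do not depend on the instance. One of arms $1$ and $2$ receives at most $N/2$ of them with probability at least $1/2$. Give that arm the constant reward $(1,\dots,1)$, and give all other arms the reward $0$. Thus $N/2$ is forced.

\subsection{Step 2: The Instances}

Let $0<\eps\le\bar\eps$, $s=\kappa/\eps^2$ and $\rho=\eps NT/128$. All coordinates are independent Bernoulli variables. In the null instance $P_0$ there is no corruption. Every coordinate of arm $K$ has mean $(1+\eps)/2$, and all other means are $1/2$. The regret is then $(\eps/2)\sum_{k<K}N_k$.

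For $k<K$, instance $(k,i)$ raises coordinate $i$ of arm $k$ to $1/2+\eps$. Every other arm now has gap at least $\eps/2$. So
\begin{equation}\label{eq:alt}
N_k\le NT/2\quad\text{implies}\quad\Reg\ge\rho\quad\text{in instance }(k,i).
\end{equation}
Let $\cE=\{\sum_{k<K}N_k<NT/64\}$, which is the event that the null regret is less than $\rho$. If $P_0(\cE)\le7/8$, then $\rho$ is forced. In Steps 3 and 4 we may therefore assume $P_0(\cE)>7/8$. Put $n_k=\bE_0[N_k\mathbf 1_\cE]$, so that
\begin{equation}\label{eq:nk}
\sum_{k<K}n_k\le NT/64 .
\end{equation}

\subsection{Step 3: The Clean Term}

Take $\eps=\min\{\bar\eps,\sqrt{\kappa K/(NT)}\}$. Then $(K-1)s\ge Ks/2\ge NT/2$. By \eqref{eq:nk}, some $k<K$ has $n_k\le s/8$. Markov's inequality gives
\[
P_0(N_k\le NT/2,\ N_k\le s)\ge\tfrac78-\tfrac18=\tfrac34 .
\]
Apply Lemma~\ref{lem:hide} with all pulls of $k$ informative. In some instance $(k,i)$, we have $N_k\le NT/2$ with probability at least $1/2$. By \eqref{eq:alt},
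\begin{equation}\label{eq:clean}
\tfrac1{128}\min\big\{\bar\eps NT,\ \sqrt{\kappa KNT}\big\}\ \text{ is forced.}
\end{equation}

\subsection{Step 4: The Corruption and Verification Term}

Let $\Phi=\min_m[\Gamma_{>m}+NT\sqrt{\kappa m/\nu}]$, and suppose $\Phi>0$. Now take $\eps=\min\{\bar\eps,\Phi/(8NT)\}$ in Step~2, and put $r=\lfloor8\nu/s\rfloor$.

\emph{Finding an exposed arm.} For $m=\min\{2r,K\}$, we have $NT\sqrt{\kappa m/\nu}\le4\eps NT\le\Phi/2$. Hence $\Gamma_{>m}\ge\Phi/2>0$, which implies $m=2r<K$. The caps are sorted. So $\sum_{r<k<K}\Gamma_k$ is at least $\Gamma_{>r+1}\ge\Gamma_{>2r}$ if $r\ge1$, and at least $\Gamma_{>0}/2$ if $r=0$. In both cases it is at least $\Phi/4$.

Let $V_k$ be the number of verified pulls of arm $k$. At most $r$ arms have $\bE_0V_k>s/8$. The remaining arms $k<K$ therefore have total cap at least $\Phi/4\ge2\eps NT$. Comparing this with \eqref{eq:nk}, we find an arm $k<K$ with
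\[
\Gamma_k>0,\qquad \bE_0V_k\le s/8,\qquad n_k\le\frac{\Gamma_k}{128\eps}.
\]
Put $x=\min\{NT/2,\ \Gamma_k/(16\eps)\}$. Since $N_k\le NT/2$ on $\cE$, two applications of Markov's inequality give
\[
P_0(N_k\le x,\ V_k\le s)\ge\tfrac78-\tfrac18-\tfrac18=\tfrac58 .
\]
Apply Lemma~\ref{lem:hide} with only the verified pulls informative. For some $i$, we get $P_i(N_k\le x)\ge3/8$.

\emph{The adversary.} Take instance $(k,i)$, and order the unverified pulls of $k$ by round and then by agent. For each of them, the adversary tosses an independent coin with success probability $\eps/(\frac12+\eps)\le2\eps$. On success it subtracts $1$ from coordinate $i$, which then projects to $0$. The observed bit is fair. If the adversary had no cap, the team's view would thus have exactly the law $P_i$.

The actual adversary skips any corruption that would exceed $\Gamma_k$. The first $\lfloor x\rfloor$ coins have at most $2\eps x\le\Gamma_k/8$ successes in expectation. They have more than $\Gamma_k$ successes with probability at most $1/8$. Outside that event, the capped and uncapped runs coincide whenever the uncapped run has $N_k\le x$. So the capped run has $N_k\le x$ with probability at least $1/4$. By \eqref{eq:alt},
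\begin{equation}\label{eq:corr}
\tfrac1{128}\min\{\bar\eps NT,\ \Phi/8\}\ \text{ is forced.}
\end{equation}
This is also true when $\Phi=0$.

\subsection{Step 5: Combine}

Since $\sqrt{\kappa KNT}+\Phi=\min_m[\Gamma_{>m}+\sqrt\kappa\,Q_m]$, the bounds \eqref{eq:clean} and \eqref{eq:corr} force
\[
c\min\Big\{\bar\eps NT,\ \min_m\big[\Gamma_{>m}+\sqrt\kappa\,Q_m\big]\Big\}.
\]
With case (a) of Lemma~\ref{lem:hide} and Step~1, this proves part (a).

On a $(b,B)$-channel, both cases of the lemma apply. Hence $cX_1$ and $cX_2/\lambda_0$ are forced, where
\[
X_1=\min\Big\{NT,\ N+\min_m[\Gamma_{>m}+Q_m]\Big\},\qquad
X_2=\min\Big\{N\sqrt T,\ \min_m\big[\Gamma_{>m}+Q_m\sqrt{d/B}\big]\Big\}.
\]
It remains to check that $\Psi_B\le X_1+X_2$. This is clear if $X_1=NT$. Otherwise, let $m_1$ and $m_2$ attain the two inner minima. If $X_2=N\sqrt T$, take $m=m_1$ in $\Psi_B$. If not, take $m=\min\{m_1,m_2\}$. Then $\Gamma_{>m}\le\Gamma_{>m_1}+\Gamma_{>m_2}$ and $Q_m\le\min\{Q_{m_1},Q_{m_2}\}$. This proves part (b).

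\subsection{Step 6: The Chebyshev Scalarization}

Let $\nu=0$ and $\phi(x)=\min_ix_i$. On rewards whose coordinates are all equal, the problem is the one with $d=1$, and corrupting all coordinates costs the same as corrupting one. Part (a) with $d=1$ therefore forces $cX_1$. Since $\Psi_B\le X_1+\min\{N\sqrt T,\ Q_0\sqrt{d/B}\}$ when $\nu=0$, it suffices to prove \eqref{eq:clean} for this $\phi$.

Take $\eps$ as in Step~3, and replace the null instance by a mixture. Every coordinate of arm $K$ has mean $(1-\eps)/2$. Each arm $k<K$ has fair bits, except for one coordinate $i_k$ of mean $1/2-\eps$. The indices $i_k$ are independent and uniform. The regret is again $(\eps/2)\sum_{k<K}N_k$. As in Steps 2 and 3, either $\rho$ is forced by some instance in the mixture, or some $k<K$ has $N_k\le\min\{NT/2,s\}$ with probability at least $3/4$.

In the second case, condition on the indices of the other arms. After complementing the bits of arm $k$, the mixture over $i_k$ is the law $\bar P$ of Lemma~\ref{lem:hide}. Apply the exchanged form of the lemma, and average over the other indices. For some choice of them, $N_k\le NT/2$ holds with probability at least $1/2$ when all bits of arm $k$ are fair. In that instance arm $k$ is best by a margin of $\eps/2$, so the regret is at least $\rho$. This proves \eqref{eq:clean} and completes the proof.\qed

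\end{document}
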